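\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Convergence of the Uniformization Sampler for Discrete Diffusion:\\ A Short Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete diffusion models turn noise into data by running a learned continuous-time Markov chain (CTMC). Chen and Ying proved that on the hypercube this chain can be simulated exactly in a nearly linear number of steps, with KL divergence and total variation guarantees for every data distribution. Their proof invokes the uniformization theorem for inhomogeneous chains, time reversal, a Girsanov formula, and the log-Sobolev inequality. We prove the same theorem, under the same assumptions and with explicit constants, without invoking any of these. The proof consists of three short calculations on marginal distributions, and the only result it quotes is Pinsker's inequality. It also yields their KL guarantee relative to the data distribution without their bounded-ratio assumption.
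\end{abstract}

\section{Introduction}

A diffusion model learns a distribution by corrupting samples with noise and training a second process to undo the corruption. For text, graphs and other discrete data, both processes can be taken to be CTMCs. The learned object is then the discrete score, that is, the ratio of the probabilities of neighboring states \cite{CBD22,BSD24,LME24}. A convergence theory should say how the error in this score affects the samples, and how much a sample costs.

Chen and Ying \cite{CY24} answered both questions on $\{0,1\}^d$. Their sampler runs from noise level $T$ down to noise level $\delta$ and uses $O(d(T+\log(1/\delta)))$ score evaluations on average. If the score entropy loss is at most $\epsilon$, its output is within $O(de^{-T}+T\epsilon)$ of the $\delta$-noised data in KL divergence.

This statement concerns one distribution at one time, but the original proof passes through much stronger facts. It identifies the algorithm with a CTMC, constructs the time reversal of the noising process, and computes the divergence between the two laws on path space. It then uses a functional inequality to contract the entropy of an arbitrary initial law. We replace this route with three calculations:
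\begin{itemize}
\item Separating the last update of the algorithm gives a differential equation for its law (Proposition~\ref{prop:unif}).
\item The divergence between this law and the forward marginal grows at a rate equal to the score entropy loss minus a weighted sum of terms $u-1-\log u\ge0$ (Proposition~\ref{prop:kl}). The true reversed process never has to be constructed.
\item The largest entries of the forward transition matrix are on its diagonal. This one observation bounds both the initialization error and the early stopping error, in one line each (Proposition~\ref{prop:kernel}). No contraction of entropy is needed.
\end{itemize}

\paragraph{Organization of this paper}
Section~\ref{sec:prelim} treats uniformization. Section~\ref{sec:framework} sets up the model and proves the two error estimates. Section~\ref{sec:main} states the algorithm and the theorem, and Appendix~\ref{app} deduces the theorem from the three propositions.

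\subsection{Related works}

\paragraph*{Discrete diffusion and uniformization}
Diffusion models on finite spaces go back to \cite{SWMG15,AJH21}. The CTMC formulation is due to \cite{CBD22}, and the score entropy loss to \cite{BSD24,LME24}. Uniformization is classical \cite{Gra77}, also for time-dependent generators \cite{vD92}. Proposition~\ref{prop:unif} is the usual iterated-integral argument, reduced to what we need. The algorithm, the assumptions and the main theorem below are those of \cite{CY24}. They were extended to other state spaces in \cite{RCRY24}.

\paragraph*{Analyses without Girsanov's theorem}
The closest earlier proofs are those of Huang et al.\ \cite{HLK25} and Liang et al.\ \cite{LLLS25}, both of which dispense with Girsanov's theorem. We compare them with ours in Section~\ref{sec:analysis}. The inequality in Proposition~\ref{prop:kl} is known: see \cite[Corollary~1]{LLLS25} and \cite[Lemma~10]{BFSD26}, and the lecture notes \cite{Lu26} for an account of the error analysis of CTMC samplers. Differentiating a relative entropy between marginals is also an old idea. It underlies Yau's method \cite{Yau91,KL99} and was used for diffusion models on $\mathbb{R}^d$ in \cite{CLL23}. We claim no priority for that inequality or for this way of proving it. Our contribution is a short and complete proof of the whole theorem.

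\paragraph*{The initialization error}
This error is usually bounded through a log-Sobolev or modified log-Sobolev inequality \cite{CY24,RCRY24,LLLS25}. Recent alternatives use a random set of coordinates together with convexity and the chain rule \cite[Lemma~D.5]{KD26}, a decomposition involving total correlation \cite{DHW26b}, or, in total variation, a coupling \cite{KLZ26}. We use instead the pointwise bound on the hypercube kernel, which is familiar from the theory of mixing times \cite{LP17}.

\section{Preliminaries on Continuous-time Markov Chains}\label{sec:prelim}

Let $\cX$ be a finite set, and write distributions on $\cX$ as row vectors. We use
\[
\KL(\mu\|\nu)=\sum_x\mu_x\log\frac{\mu_x}{\nu_x},\qquad \TV(\mu,\nu)=\sum_x(\mu_x-\nu_x)_+ .
\]
Pinsker's inequality \cite[Lemma~11.6.1]{CT06} states that $\TV(\mu,\nu)\le\sqrt{\KL(\mu\|\nu)/2}$.

A \emph{generator} is a matrix $R$ with nonnegative off-diagonal entries and zero row sums. Because the rows sum to zero, every function $f$ on $\cX$ satisfies
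\begin{equation}\label{eq:parts}
\sum_y(\mu R)_y f_y=\sum_{x\ne y}\mu_xR_{x,y}(f_y-f_x).
\end{equation}

Let $R(t)$, $a\le t\le b$, be a measurable family of generators, and let $\lambda>0$ satisfy $-R_{x,x}(t)\le\lambda$ for all $x$ and $t$. Then $K(t)=I+R(t)/\lambda$ is a stochastic matrix. \emph{Uniformization} on $[a,t]$ at rate $\lambda$ is the following procedure. Draw $n\sim\mathrm{Poisson}(\lambda(t-a))$, draw $n$ independent uniform points of $[a,t]$, and sort them as $\tau_1<\dots<\tau_n$. Then update the state by $K(\tau_1),\dots,K(\tau_n)$ in this order.

\begin{proposition}\label{prop:unif}
Let $\mu(t)$ be the law produced by uniformization on $[a,t]$ from an initial law $\mu(a)$ with positive entries. Then $\mu$ is positive and Lipschitz on $[a,b]$, and $\mu'(t)=\mu(t)R(t)$ for almost every $t$.
\end{proposition}

\begin{proof}
Take $a=0$. There are $n$ points with probability $e^{-\lambda t}(\lambda t)^n/n!$, and the sorted points then have density $n!/t^n$. Hence $v(t)=e^{\lambda t}\mu(t)$ satisfies
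\[
v(t)=\sum_{n\ge0}\lambda^n\int_{0<\tau_1<\dots<\tau_n<t}\mu(0)K(\tau_1)\cdots K(\tau_n)\dd\tau_1\cdots\mathrm{d}\tau_n
=\mu(0)+\lambda\int_0^t v(\tau)K(\tau)\dd\tau .
\]
For the second equality, separate $n=0$ and integrate $\tau_n$ last; all terms are nonnegative. The final integrand is nonnegative and bounded. So $v\ge\mu(0)>0$, $v$ is Lipschitz, and $v'=\lambda vK$ almost everywhere. This gives $\mu'=\lambda\mu(K-I)=\mu R$.
\end{proof}

The equation $\mu'=\mu R$ is the Kolmogorov forward equation, which determines the marginals of the CTMC with generator $R$. Thus the procedure has no discretization error.

\section{Framework of the Discrete Diffusion Model}\label{sec:framework}

\subsection{General procedure}

\paragraph*{The forward process and the sampling dynamic}
Let $p(0)$ be the data distribution and let $p(t)$ solve $p'=pQ$ for a generator $Q$. Fix $0\le\delta<T$ and suppose that $p$ is positive on $[\delta,T]$. Below, $\sum_{(x,y)}$ runs over the ordered pairs $x\ne y$ with $Q_{y,x}>0$. For such a pair, the \emph{score} is $c_{x,y}(t)=p_y(t)/p_x(t)$, and $s_{x,y}(t)\ge0$ denotes an estimate of it, measurable in $t$. The \emph{sampling generator} $\hat Q(t)$, $0\le t\le T-\delta$, has entries
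\[
\hat Q_{x,y}(t)=Q_{y,x}\,s_{x,y}(T-t)
\]
on these pairs, and its other off-diagonal entries vanish.

\paragraph*{The score entropy controls the sampling error}
The score entropy loss at noise level $t$ is
\[
\cE(t)=\sum_{(x,y)}Q_{y,x}\,p_x\Big(s_{x,y}-c_{x,y}+c_{x,y}\log\frac{c_{x,y}}{s_{x,y}}\Big)\in[0,\infty],
\]
where everything on the right is evaluated at $t$.

\begin{proposition}\label{prop:kl}
Let $\hat p(t)$, $0\le t\le T-\delta$, be a positive Lipschitz family of distributions with $\hat p'=\hat p\,\hat Q$ almost everywhere. Then
\[
\KL\big(p(\delta)\,\|\,\hat p(T-\delta)\big)\le\KL\big(p(T)\,\|\,\hat p(0)\big)+\int_\delta^T\cE(t)\dd t .
\]
\end{proposition}

\begin{proof}
We may assume that the integral is finite, so that each $s_{x,y}$ is positive almost everywhere. Put $q(t)=\hat p(T-t)$, $r_x=p_x/q_x$ and $D=\sum_xp_x\log r_x$. The function $D$ is Lipschitz on $[\delta,T]$, since $p$ and $q$ are positive and Lipschitz there. Using $\sum_xp_x'=0$, and then \eqref{eq:parts} for $p'=pQ$ and for $-q'=q\,\hat Q(T-t)$, we get, almost everywhere,
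\[
-D'=-\sum_xp_x'\log r_x+\sum_xq_x'r_x
=\sum_{(x,y)}Q_{y,x}\Big(p_y\log\frac{r_y}{r_x}+q_xs_{x,y}(r_x-r_y)\Big).
\]
Let $u_{x,y}=q_xs_{x,y}/q_y$. Then $r_y/r_x=u_{x,y}\,c_{x,y}/s_{x,y}$ and $q_xs_{x,y}(r_x-r_y)=p_xs_{x,y}-p_yu_{x,y}$. Since $p_y=p_xc_{x,y}$, the display becomes
\begin{equation}\label{eq:identity}
-D'=\cE-\sum_{(x,y)}Q_{y,x}\,p_y\,\big(u_{x,y}-1-\log u_{x,y}\big)\le\cE .
\end{equation}
Now integrate over $[\delta,T]$.
\end{proof}

\subsection{Independent flips on the hypercube}

From now on $\cX=\{0,1\}^d$, $\gamma$ is the uniform distribution, and $x\sim y$ means that $x$ and $y$ differ in exactly one coordinate. The forward process flips each coordinate at rate one, independently of the others. Thus $Q_{x,y}=1$ for $x\sim y$, $Q_{x,x}=-d$, and all other entries are zero.

\begin{proposition}\label{prop:kernel}
For every data distribution and every $t>0$, the vector $p(t)$ is positive and
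\begin{equation}\label{eq:sandwich}
e^{-dt}\,p_x(0)\le p_x(t)\le(1+e^{-2t})^d\,\gamma_x\qquad\text{for all }x .
\end{equation}
Consequently $\KL(p(t)\|\gamma)\le de^{-2t}$ and $\TV(p(0),p(t))\le1-e^{-dt}$.
\end{proposition}

\begin{proof}
By time $t$, a coordinate has flipped an even number of times with probability $\theta=e^{-t}\cosh t=(1+e^{-2t})/2$. The probability of moving from $z$ to a state $x$ at Hamming distance $k$ is therefore $\theta^{d-k}(1-\theta)^k$. This is positive and at most $\theta^d$, with equality for $z=x$. Averaging over $z$ drawn from $p(0)$ gives $\theta^dp_x(0)\le p_x(t)\le\theta^d$, which implies \eqref{eq:sandwich}.

The upper bound gives $\log(p_x(t)/\gamma_x)\le de^{-2t}$; average this under $p(t)$. The lower bound gives $(p_x(0)-p_x(t))_+\le(1-e^{-dt})p_x(0)$; sum this over $x$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

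We use the two assumptions of \cite{CY24}. Neither restricts the data distribution.

\begin{assumption}\label{as:acc}
The average loss satisfies $\frac1{T-\delta}\int_\delta^T\cE(t)\dd t\le\epsilon$.
\end{assumption}

\begin{assumption}\label{as:bd}
For a universal constant $C>0$, we have $\sum_{y:\,y\sim x}s_{x,y}(t)\le Cd\max(1,1/t)$ for all $x$ and $t$.
\end{assumption}

\subsection{Algorithm}

Algorithm~\ref{alg} is the sampler of \cite{CY24}. It applies uniformization to $\hat Q$ on each interval of a partition, with a separate rate for each interval. An update at sampling time $\tau$ uses the score at noise level $T-\tau$. Each update is one \emph{step} and costs one evaluation of the score estimator.

\begin{algorithm}[ht]
\caption{The uniformization sampler of Chen and Ying}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a score estimator $s$, a partition $0=t_0<\dots<t_N=T-\delta$, rates $\lambda_1,\dots,\lambda_N$.
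\STATE Draw $Y$ from $\gamma$.
\FOR{$k=1,\dots,N$}
\STATE Draw $M_k$ from $\mathrm{Poisson}(\lambda_k(t_k-t_{k-1}))$, and $M_k$ independent uniform points of $[t_{k-1},t_k]$.
\FOR{each of these points $\tau$, in increasing order}
\STATE Move $Y$ to the neighbor $y$ with probability $s_{Y,y}(T-\tau)/\lambda_k$; with the remaining probability, leave $Y$ unchanged.
\ENDFOR
\ENDFOR
\STATE \textbf{return} $Y$.
\end{algorithmic}
\end{algorithm}

For $t\in[t_{k-1},t_k]$, let $\hat p(t)$ be the law obtained when stage $k$ is run on $[t_{k-1},t]$, still at rate $\lambda_k$, and the later stages are omitted. Then $\hat p(0)=\gamma$, and the output has law $\hat p(T-\delta)$.

\subsection{Analysis of the Algorithm}\label{sec:analysis}

\paragraph*{Arbitrary data distributions}
The following is the main theorem of \cite{CY24}, with explicit constants and with $e^{-2T}$ in place of $e^{-T}$.

\begin{theorem}\label{thm:main}
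Let $0<\delta<T$ and let Assumption~\ref{as:bd} hold. Suppose that, for an absolute constant $\kappa>0$,
\begin{equation}\label{eq:partition}
t_k-t_{k-1}\le\kappa\,(T-t_k),\qquad\lambda_k=\frac{Cd}{\min(1,T-t_k)}\qquad(1\le k\le N).
\end{equation}
Then Algorithm~\ref{alg} samples exactly the law at time $T-\delta$ of the CTMC with generator $\hat Q$ started from $\gamma$. Its number of steps is Poisson with mean
\[
\lambda\le Cd\big(T+(1+\kappa)\log(T/\delta)\big)=O\big(d(T+\log(1/\delta))\big).
\]
If Assumption~\ref{as:acc} also holds, then
\begin{align}
\KL\big(p(\delta)\,\|\,\hat p(T-\delta)\big)&\le de^{-2T}+T\epsilon,\label{eq:kl}\\
\TV\big(p(0),\hat p(T-\delta)\big)&\le\sqrt{(de^{-2T}+T\epsilon)/2}+1-e^{-d\delta}.\label{eq:tv}
\end{align}
In particular:
\begin{enumerate}
\item For $T=\log(d/\epsilon)$, the KL error is at most $(1+T)\epsilon=\tilde O(\epsilon)$, and $\lambda=O(d\log(d/(\epsilon\delta)))$.
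\item If moreover $\delta=\sqrt\epsilon/d$, the TV error is $\tilde O(\sqrt\epsilon)$, and $\lambda=O(d\log(d/\epsilon^{3/4}))$.
\end{enumerate}
\end{theorem}

\begin{remark}
One admissible partition is $T-t_k=\max(\delta,T(1+\kappa)^{-k})$, continued until the value $\delta$ is reached. The estimator $s$ need not be continuous in time or bounded away from zero.
\end{remark}

Appendix~\ref{app:main} gives the proof.

\paragraph*{KL divergence from the data distribution}
A second theorem of \cite{CY24} bounds the divergence from $p(0)$ itself when neighboring probabilities have ratio at most $L$. Part~1 below recovers it. Part~2 shows that early stopping gives the same accuracy with no such hypothesis and no $L$ in the cost. KL guarantees relative to the data are also known for other samplers \cite{DHW26a,Zhu26}.

\begin{corollary}\label{cor:data}
Let $0<\epsilon\le1/3$ and $T=\log(d/\epsilon)$. Suppose that Assumptions~\ref{as:acc} and~\ref{as:bd} hold with the value of $\delta$ specified below.
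\begin{enumerate}
\item Let $\delta=0$ and suppose $p_y(0)\le Lp_x(0)$ for all $x\sim y$. Run Algorithm~\ref{alg} with the estimator $\min(s,L)$. For a suitable partition and rates, $\KL(p(0)\|\hat p(T))\le(1+T)\epsilon$ and $\lambda=O(d\log(dL/\epsilon))$.
\item Let $\delta=\epsilon/d$ and use \eqref{eq:partition}. For every data distribution, $\KL(p(0)\|\hat p(T-\delta))\le3(1+T)\epsilon$ and $\lambda=O(d\log(d/\epsilon))$.
\end{enumerate}
\end{corollary}

Part~1 truncates $s$ because Assumption~\ref{as:bd} alone allows unbounded rates as $t\to0$. The proof is in Appendix~\ref{app:data}.

\paragraph*{Comparison with earlier proofs}
The savings occur in three places.

\emph{Score error.} The proof in \cite{CY24} uses time reversal, a change of measure on path space, and data processing. Huang et al.\ \cite{HLK25} avoid path measures, but they derive the reversed chain and its transition rates and then apply the chain rule for KL divergence on infinitesimal intervals. Liang et al.\ \cite{LLLS25} apply the chain rule and then differentiate a divergence between conditional laws, which calls for a further lemma on reversed rates under conditioning. Identity~\eqref{eq:identity} involves only the two marginals. It needs no reversed chain, conditional law or chain rule.

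\emph{Initialization and early stopping.} The standard argument first proves the contraction $\KL(p(T)\|\gamma)\le e^{-T}\KL(p(0)\|\gamma)$, whether by a log-Sobolev inequality or as in \cite{KD26}. It then replaces $\KL(p(0)\|\gamma)$ by its worst-case value. The theorem needs only this worst case, which can be read off the largest entry of the kernel, with a better exponent. The same entry bounds the early stopping error, so the separate coupling argument of \cite{CY24} is not needed either.

\emph{Exactness.} Proposition~\ref{prop:kl} asks only for a differential equation for the law of the sampler, and for nothing about its trajectories. The uniformization theorem can therefore be replaced by the single display in Proposition~\ref{prop:unif}. That display also supplies the positivity and regularity needed to differentiate the divergence.

\section{Conclusion}

The guarantees of Chen and Ying follow from an integral equation for the law of their sampler, the inequality $\log u\le u-1$, and a pointwise bound on the hypercube kernel. Two features of the argument may be useful elsewhere.

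\paragraph*{Other forward processes}
Propositions~\ref{prop:unif} and~\ref{prop:kl} hold on any finite state space. The hypercube enters the error bounds of Theorem~\ref{thm:main} only through Proposition~\ref{prop:kernel}.

\paragraph*{The discarded term}
The sum dropped in \eqref{eq:identity} vanishes exactly when $s$ is the score of the sampler's own marginal; compare \cite[Lemma~9]{BFSD26}. A lower bound on this sum for trained estimators would show how much of the training loss has no effect on the samples.

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph*{The number of steps}
The total $\sum_kM_k$ is Poisson with mean $\lambda=\sum_k\lambda_k(t_k-t_{k-1})$. For $t\in[t_{k-1},t_k]$, condition \eqref{eq:partition} gives $T-t\le(1+\kappa)(T-t_k)$, and so $\lambda_k\le Cd\big(1+\frac{1+\kappa}{T-t}\big)$. Integrating over $[0,T-\delta]$ yields
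\[
\lambda\le Cd\big(T+(1+\kappa)\log(T/\delta)\big)\le(3+\kappa)\,Cd\,\big(T+\log(1/\delta)\big),
\]
where the second inequality uses $\log\delta\le\log T\le T/2$.

\paragraph*{Exactness and the KL bound}
By Assumption~\ref{as:bd}, $-\hat Q_{x,x}(t)\le\lambda_k$ on $[t_{k-1},t_k]$. Apply Proposition~\ref{prop:unif} to each stage in turn, starting from $\gamma>0$. It shows that $\hat p$ is positive and Lipschitz and solves $\hat p'=\hat p\,\hat Q$ almost everywhere, which is the exactness claim. Propositions~\ref{prop:kl} and~\ref{prop:kernel} and Assumption~\ref{as:acc} now give
\[
\KL\big(p(\delta)\,\|\,\hat p(T-\delta)\big)\le\KL(p(T)\|\gamma)+\int_\delta^T\cE(t)\dd t\le de^{-2T}+T\epsilon .
\]

\paragraph*{The TV bound and the parameter choices}
Proposition~\ref{prop:kernel} gives $\TV(p(0),p(\delta))\le1-e^{-d\delta}$. The triangle inequality, Pinsker's inequality and \eqref{eq:kl} then give \eqref{eq:tv}. For $T=\log(d/\epsilon)$ we have $de^{-2T}\le\epsilon$ and $T+\log(1/\delta)=\log(d/(\epsilon\delta))$. If also $\delta=\sqrt\epsilon/d$, the last quantity equals $2\log(d/\epsilon^{3/4})$, and $1-e^{-d\delta}\le\sqrt\epsilon$. \qed

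\subsection{Proof of Corollary~\ref{cor:data}}\label{app:data}

\paragraph*{Bounded ratios}
The hypothesis forces $L\ge1$ and $p(0)>0$. Each $p(t)$ is an average of translates of $p(0)$ modulo $2$, so $c_{x,y}(t)\le L$ for all $t$. The function $s\mapsto s-c\log s$ increases on $[c,\infty)$, so replacing $s$ by $\min(s,L)$ preserves both assumptions.

Use \eqref{eq:partition} up to time $T-1/L$, and add a last stage $[T-1/L,T]$ with rate $dL$. This rate bounds the exit rates of the truncated estimator, and the last stage takes $d$ steps on average. Hence $\lambda=O(d(T+\log L))$. Since $p$ is positive on $[0,T]$, the proof of \eqref{eq:kl} applies with $\delta=0$.

\paragraph*{Arbitrary data}
Let $q=\hat p(T-\delta)$ and $\alpha=1-e^{-d\delta}\le\epsilon$. By \eqref{eq:sandwich}, $p(\delta)=(1-\alpha)p(0)+\alpha\nu$ for some distribution $\nu$. We use the standard lower bound for the relative entropy of a mixture, which follows because $p(\delta)$ dominates each of its two summands:
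\begin{align*}
\KL(p(\delta)\|q)&\ge\sum_x(1-\alpha)p_x(0)\log\frac{(1-\alpha)p_x(0)}{q_x}+\sum_x\alpha\nu_x\log\frac{\alpha\nu_x}{q_x}\\
&=(1-\alpha)\KL(p(0)\|q)+\alpha\,\KL(\nu\|q)-h(\alpha).
\end{align*}
Here $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)\le\epsilon\log(e/\epsilon)\le(1+T)\epsilon$. Dropping $\KL(\nu\|q)\ge0$ and using \eqref{eq:kl}, we obtain
\[
\KL(p(0)\|q)\le\frac{2(1+T)\epsilon}{1-\alpha}\le3(1+T)\epsilon .
\]
Finally $T+\log(1/\delta)=2\log(d/\epsilon)$, which gives the bound on $\lambda$. \qed

\end{document}
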